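# Limits of Portfolio Optimization Based on Almost Second-degree Stochastic Dominance with Ambiguous Probabilities

Claude

*Autonomous unpublished manuscript*

Almost second-degree stochastic dominance (ASSD) interpolates between a mean–variance criterion ($\tau=1$) and second-degree stochastic dominance ($\tau=\infty$). Luo, Chen and Jaillet optimize portfolios under ASSD with known scenario probabilities and suggest distributional robustness as a next step. We determine how far this step can go when dominance must hold for every probability vector in a polytope. Both endpoint criteria keep exact models of polynomial size, but the criteria between them do not, even approximately. For any fixed $1<\tau<\tau'<\infty$, we construct markets with at most $T$ assets and $T$ scenarios in which every linear, convex quadratically constrained or semidefinite model that accepts all $\tau'$-dominant portfolios, and only $\tau$-dominant ones, has size $2^{\Omega(T)}$. The bound is unconditional, and discretizing the return range matches it up to the constant in the exponent. For fixed $\tau$ and additive tolerance $\varepsilon$, the optimal worst-case size is $2^{\Theta(\varepsilon^{-1/2})}$ up to polynomial factors. We also prove that checking robust ASSD exactly is coNP-hard when each probability is merely confined to an interval.

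*Key words:* portfolio optimization; almost stochastic dominance; distributional robustness; extended formulations; lower bounds

## 1. Introduction

A portfolio dominates a benchmark by second-degree stochastic dominance (SSD) if every non-satiable, risk-averse investor prefers it. ASSD (Leshno and Levy 2002, Tzeng et al. 2013) consults only those investors whose utility curvature varies by a factor of at most $\tau$. Luo et al. (2025) optimize under this criterion by discretizing the return range and solving a sequence of quadratically constrained programs (QCPs). Their portfolios earn higher average returns than SSD portfolios, but lose their dominance more often out of sample. One remedy they suggest is to work with a set of return distributions.

For SSD, this remedy is well developed. Dentcheva and Ruszczyński (2010) introduced robust dominance constraints, and Liesiö et al. (2020) and Xu (2024) gave linear programs (LPs) for sets of scenario probabilities. Haskell et al. (2016) studied approximations for problems in which utility and probability are both ambiguous. Since ASSD is a relaxation of SSD, and its robust feasible set is convex, one might expect a compact model for it too. We know of no earlier lower bound for robust ASSD.

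We show that no such model exists in general. Our contributions are as follows.

- **A tight exponential bound.** For fixed $1<\tau<\tau'<\infty$, a semidefinite model lying between the robust $\tau'$-ASSD and $\tau$-ASSD sets can require size $2^{\Omega(T)}$. A grid-based QCP attains the same order in the exponent. Uniform grids are also optimal, in the same sense, for additive tolerances. Distinguishing the two levels of dominance is NP-hard.
- **The price of polynomial size.** Suppose the benchmark has $m$ distinct outcomes and $\tau$ is fixed. A polynomial-size conic quadratic model can guarantee robust $\tau$-ASSD while accepting all robustly $\tau'$-dominant portfolios for some $\tau'=O(m/\log m)$. In the worst case it needs $\tau'=\Omega(m/\log^3m)$, even if the only ambiguity is an arbitrarily small uncertainty about regime weights.
- **Interval probabilities.** For every fixed rational $\tau>1$, checking robust $\tau$-ASSD exactly is coNP-hard under interval bounds centered at equal probabilities.

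The size bounds use the factorization method of Yannakakis (1991) and Gouveia et al. (2013). Lower bounds for formulations of constraint satisfaction problems are due to Lee et al. (2015) and Kothari et al. (2017). Exponential semidefinite bounds were recently proved by Kothari and Lin (2026) and, using bounded independence, in arXiv:2612.35578. Lemma 2 below is a lifting statement of that kind, prompted by those two papers. We prove the version we need and claim no priority for it. The rank estimate in Theorem 4 adapts an argument of Fawzi (2018), which builds on Klartag and Regev (2011). Our hardness results are related to those for norm maximization over polytopes (Mangasarian and Shiau 1986, Brieden 2002). The new ingredients here are the markets, which realize these obstructions in a single ASSD constraint, and the matching error bounds.

Section 2 sets up the problem. Section 3 gives upper bounds and Section 4 gives the main lower bound. Section 5 treats two common ambiguity sets. Sections 6 and 7 discuss the results and conclude. All proofs are in Appendix A.

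## 2. Preliminaries

We rescale the return range to $[0,1]$. A *market* has $n$ assets and $T$ scenarios. In scenario $t$, asset $i$ returns $x_{i,t}\in[0,1]$ and the benchmark returns $Y_t\in[0,1]$. Let $m\le T$ be the number of distinct benchmark values. A portfolio $\lambda$ in the unit simplex $\Lambda$ returns $X_t(\lambda)=\sum_i x_{i,t}\lambda_i$. The probability vector $p$ belongs to a nonempty polytope $\mathcal P$, given by linear equations and $\ell$ inequalities, including $p\ge0$.

The difference of the first-order lower partial moments is
$$D(s)=\sum_{t=1}^T p_t\left[(s-X_t(\lambda))^+-(s-Y_t)^+\right].$$
Define the SSD violation $V$ and the net area $W$ by
$$V=\int_0^1D^+,\qquad W=-\int_0^1D=\frac12\sum_t p_t\left[(1-Y_t)^2-(1-X_t(\lambda))^2\right].$$
All three depend on $(p,\lambda)$. After clearing the denominator, Definition 1 of Luo et al. (2025) says that $\tau$-ASSD holds when $(\tau-1)V\le W$ and $D(1)\le0$. The last inequality compares the means.

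**Definition 1 (Robust ASSD).** For $\tau\ge1$ and $\varepsilon\ge0$, let
$$\mathcal F_\tau(\varepsilon)=\{\lambda\in\Lambda:\ (\tau-1)V\le W+\varepsilon\ \text{ and }\ D(1)\le0\ \text{ for all }p\in\mathcal P\}.$$
Write $\mathcal F_\tau=\mathcal F_\tau(0)$. Let $\mathcal F_\infty$ be the robust SSD set, on which $D\le0$ for all $p\in\mathcal P$.

These sets shrink as $\tau$ grows. They are convex, because $D(s)$ is convex in $\lambda$ and
$$(\tau-1)V-W=\max_{1\le w(\cdot)\le\tau}\int_0^1w(s)D(s)\,ds.\tag{1}$$

**Definition 2 (Models).** A *semidefinite model of size $q$* is the projection onto $\lambda$ of a set of pairs $(\lambda,v)$ defined by linear equations and one linear matrix inequality of order $q$. A *conic quadratic model of size $q$* uses instead second-order cone constraints of total dimension $q$, where a linear inequality has dimension one.

The number of auxiliary variables and the size of the coefficients are unrestricted. LPs and convex QCPs are conic quadratic models. Every conic quadratic model is a semidefinite model of the same size.

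## 3. Approximation of robust ASSD

### 3.1. Discretization

For a partition of $[0,1]$ into intervals $I$, called cells, set
$$\widetilde V=\sum_I\Big(\int_ID\Big)^+\le V.$$

**Proposition 1.** *The following bounds hold for all $p$ and $\lambda$.*

*(a) If each interval into which the benchmark values cut $[0,1]$ is divided into $L$ equal cells, then $V-\widetilde V\le 10(2V+W)/L$.*

*(b) If $[0,1]$ is divided into $J$ equal cells, then $V-\widetilde V\le2/J^2$.*

The bound in (b) has the same order as the worst-case closeness index of Luo et al. (2025) on a grid of that mesh. The bound in (a) is relative, so it can be absorbed by a change in $\tau$.

### 3.2. Optimization models

For $1<\tau\le\tau'<\infty$, write $r=(\tau'-1)/(\tau-1)$. When $r>1$, and for $\varepsilon>0$, put
$$L=\left\lceil\frac{10(\tau+1)}{\min\{1/2,\,1-1/r\}}\right\rceil,\qquad J=\left\lceil\sqrt{2(\tau-1)/\varepsilon}\right\rceil.$$

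**Proposition 2.** *The sets $\mathcal F_1$ and $\mathcal F_\infty$ have exact conic quadratic models of size polynomial in $n,T,\ell$. If $\mathcal P$ is a single point and $\tau<\tau'$, some conic quadratic model of size $O(n+LmT)$ lies between $\mathcal F_{\tau'}$ and $\mathcal F_\tau$.*

The statement for $\mathcal F_\infty$ is the familiar LP for robust SSD. Proposition 2 shows that neither ambiguity nor the relaxation of SSD is costly alone. When both are present, we enumerate the cells in which a violation may occur. Doing this within groups of terms is a standard device in robust optimization (Gorissen and den Hertog 2013).

**Theorem 1.** *Let $1<\tau<\tau'<\infty$ and $\varepsilon>0$. Every market has:*

*(a) a conic quadratic model $\mathcal C$ with $\mathcal F_{\tau'}\subseteq\mathcal C\subseteq\mathcal F_\tau$ of size*
$$O\left(n+LmT+\ell m\,2^{L(1+4(m+1)/r)}\right);$$

*(b) a conic quadratic model $\mathcal C$ with $\mathcal F_\tau\subseteq\mathcal C\subseteq\mathcal F_\tau(\varepsilon)$ of size $O(n+JT+\ell\,2^J)$.*

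## 4. Lower bounds for optimization models

### 4.1. Optimality of discretization

**Theorem 2.** *Fix $1<\tau\le\tau'<\infty$. There is $c>0$ such that, for every sufficiently large $T$, some market with at most $T$ assets and at most $T$ scenarios has the following property. Every semidefinite model $\mathcal C$ with*
$$\mathcal F_{\tau'}\subseteq\mathcal C\subseteq\mathcal F_\tau(c/T^2)$$
*has size at least $2^{cT}$. The polytope $\mathcal P$ of this market is defined by linear equations and $p\ge0$ alone.*

The model is allowed two kinds of error at once, and the gap between $\tau$ and $\tau'$ is arbitrary. For instance, the theorem applies with $\tau=1.0001$ and $\tau'=1000$, the extreme values in the empirical study of Luo et al. (2025).

**Corollary 1.** *Fix $1<\tau<\tau'<\infty$. Among markets with at most $T$ assets, scenarios and inequalities, the worst-case minimum size of a model between $\mathcal F_{\tau'}$ and $\mathcal F_\tau$ is $2^{\Theta(T)}$. Moreover, the size in Theorem 1(b) cannot be reduced to $2^{o(\varepsilon^{-1/2})}\operatorname{poly}(n,T,\ell)$. Both statements hold for conic quadratic and for semidefinite models.*

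### 4.2. Construction of the market

**Example 1.** Take four equally likely scenarios, with portfolio returns $h(0,2,2,2)$ and benchmark returns $h(1,1,1,3)$. The means and variances agree, and $D(s)=h\psi(s/h)/4$, where
$$\psi(t)=t^+-3(t-1)^++3(t-2)^+-(t-3)^+.$$
This function vanishes outside $[0,3]$, and its positive and negative parts each have area $3/4$. Now suppose the two return vectors are exchanged with an unknown probability $\pi$. Then $W=0$ and $V=3h^2|1-2\pi|/16$. The violation is largest at $\pi\in\{0,1\}$, so it rewards an adversary for making a discrete choice. ASSD adds these rewards over disjoint parts of the return range.

We use many copies of Example 1 to make the adversary choose an assignment to a constraint system. Let $\Sigma$ be a finite alphabet and $E$ a list of ordered triples of distinct indices in $\{1,\dots,N\}$. A *system* is a family $R=(R_e)_{e\in E}$ with $R_e\subseteq\Sigma^3$. For $y\in\Sigma^N$, let $u_R(y)$ be the fraction of triples $e$ with $y_e\notin R_e$. Set
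$$\theta=\frac1{512r^2},\qquad\sigma=\frac{\theta^3}{16r},\qquad\eta=\frac\theta{8r}.$$

**Proposition 3.** *Fix $1<\tau\le\tau'<\infty$ and $\Sigma$. For every sufficiently long list $E$ there are a market with $O(|E|)$ assets and scenarios, a tolerance $\varepsilon_E=\Omega(|E|^{-2})$, a portfolio $\lambda^R$ for each system $R$, and an affine function $H_y$ for each $y\in\Sigma^N$, such that:*

*(a) if $u_R(y)\ge1-\sigma$ for all $y$, then $\lambda^R\in\mathcal F_{\tau'}$;*

*(b) each $H_y$ is nonnegative on $\mathcal F_\tau(\varepsilon_E)$, and $H_y(\lambda^R)=u_R(y)-\eta$.*

*The polytope $\mathcal P$ is defined by linear equations and $p\ge0$.*

Theorem 2 concerns models of the whole feasible set. The next result also applies to iterative methods designed for a particular objective.

**Theorem 3.** *Fix rational $1<\tau\le\tau'<\infty$. It is NP-hard to distinguish $\lambda\in\mathcal F_{\tau'}$ from $\lambda\notin\mathcal F_\tau$, even in markets with one asset.*

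## 5. Application to two common ambiguity sets

We now consider mixture and box uncertainty, both standard in robust portfolio selection (Zhu and Fukushima 2009).

### 5.1. Uncertain regime weights

A *regime market of order $m$ and width $\rho$* has $m$ regimes, each consisting of $m$ equally likely scenarios. In every regime, the benchmark is uniform on the same $m$ values. The regime weights sum to one and lie in $[(1-\rho)/m,(1+\rho)/m]$.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds. Let $1<\tau\le\tau'<\infty$, $\kappa=(\tau-1)/(\tau+1)$ and $0<\rho<1$, and let $m\ge2$ be even. There is a regime market of order $m$ and width $\rho$, with $m^2/2$ assets, in which every conic quadratic model between $\mathcal F_{\tau'}$ and $\mathcal F_\tau$ has size $q$ satisfying*
$$\ln(2q)\ge c\,(\kappa^2m/\tau')^{1/3}.$$

For fixed $\tau$, polynomial size therefore forces $\tau'=\Omega(m/\log^3m)$. Theorem 1(a) achieves polynomial size with $\tau'=O(m/\log m)$. The two bounds differ by a factor of $O(\log^2m)$.

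### 5.2. Interval probabilities

**Theorem 5.** *Fix a rational $\tau>1$. Deciding whether $\lambda\in\mathcal F_\tau$ is coNP-hard, even with one asset and*
$$\mathcal P=\Big\{p:\ \sum_tp_t=1,\ \ |p_t-1/T|\le\rho_t\ \text{ for all }t\Big\},$$
*where the widths $0\le\rho_t\le1/T$ are part of the input.*

## 6. Discussion

Our results concern ambiguous probabilities and do not contradict the findings of Luo et al. (2025) for a known distribution. They are worst-case results, and the constant in Theorem 2 is very small. They do not predict running times on industry data.

The difficulty requires $\mathcal P$ to have many extreme points. By (1), the ASSD constraint is convex in $p$, so it suffices to impose it at the vertices of $\mathcal P$. A short list of stress distributions can therefore be handled one distribution at a time.

Three questions remain open here. Theorem 4 does not cover semidefinite models. Theorem 5 uses returns of high numerical precision, so it does not exclude good approximations for interval probabilities. Finally, we prove nothing about divergence or Wasserstein balls.

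## 7. Conclusion

Under polyhedral ambiguity, every fixed ASSD criterion with $1<\tau<\infty$ can require exponentially larger models than the two criteria it connects. Changing $\tau$ by a fixed factor does not remove this cost, and neither does semidefinite programming. Discretizing the return range is optimal in the worst case, up to the constant in the exponent.

## Appendix A: Proofs

A *psd factorization of order $q$* of a matrix $S$ is a representation $S(x,y)=\operatorname{tr}(A_xB_y)$ by positive semidefinite $q\times q$ matrices. The *nonnegative rank* of $S$ is the least number of nonnegative rank-one matrices that sum to $S$. We write $z^S=\prod_{i\in S}z_i$. We use four published results.

- **(F1)** (Briët et al. 2015, Theorem 6 in the arXiv version.) If a finite matrix with entries in $[0,\Delta]$ has a psd factorization of order $q$, it has one whose factors have operator norm at most $\sqrt{q\Delta}$.
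- **(F2)** (Ben-Tal and Nemirovski 2001.) For $0<\delta\le1$, some projection of a polyhedron with $O(\log(2/\delta))$ inequalities lies between the unit disc and its multiple by $1+\delta$.
- **(F3)** (Grigoriev 2001, Schoenebeck 2008.) For every $\Delta$ there is $\gamma>0$ such that the following holds with probability $1-o(1)$ for $\Delta N$ uniformly random equations $z_iz_jz_k=b$ in $N$ signs. There is a linear functional $\widetilde{\mathbb E}$ on functions of $z\in\{\pm1\}^N$ with $\widetilde{\mathbb E}1=1$, with $|\widetilde{\mathbb E}z^S|\le1$ for all $S$, with $\widetilde{\mathbb E}z_iz_jz_k=b$ for every equation, and with $\widetilde{\mathbb E}P^2\ge0$ whenever $\deg P\le\gamma N$.
- **(F4)** (Arora et al. 1998, Raz 1998.) For every $\sigma>0$ there is a finite alphabet over which it is NP-hard to distinguish satisfiable systems of two-variable constraints from systems in which no assignment satisfies more than a fraction $\sigma$.

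**Lemma 1.** *Let $\mathcal C$ be a model of size $q$. Take finitely many points $\lambda^x\in\mathcal C$ and affine functions $H_y\ge0$ on $\mathcal C$, and put $S(x,y)=H_y(\lambda^x)$.*

*(a) If $\mathcal C$ is semidefinite, $S$ has a psd factorization of order $q+1$.*

*(b) If $\mathcal C$ is conic quadratic and $S\le3$, the matrix with entries $S(x,y)+1$ has nonnegative rank $O(q\log(2q))$.*

*Proof.* (a) Let $M(\lambda,v)\succeq0$ be the matrix inequality. Restrict it to the smallest face of the semidefinite cone that contains all its feasible values. Slater's condition holds relative to this face. Conic duality gives $c_y\ge0$ and $B_y\succeq0$ with
$$H_y(\lambda)=c_y+\operatorname{tr}(M(\lambda,v)B_y)$$
at every feasible $(\lambda,v)$. Choose one feasible $v$ for each $\lambda^x$.

(b) Split the cones into at most $q$ three-dimensional cones, each isomorphic to the $2\times2$ semidefinite cone. By the proof of (a), $S$ is the sum of $c_y$ and at most $q$ matrices $S_j$ that have entries in $[0,3]$ and psd factorizations of order two. By (F1), we can write
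$$S_j(x,y)=12\,\alpha_x\beta_y(1+\langle u_x,v_y\rangle),$$
with $\alpha_x,\beta_y\in[0,1]$ and $u_x,v_y$ in the unit disc. Let $\delta=1/(12q)$. By (F2) and LP duality, $1+\delta+\langle u_x,v_y\rangle$ has nonnegative rank $O(\log(2q))$. So does
$$S_j+12\delta=12\alpha_x\beta_y(1+\delta+\langle u_x,v_y\rangle)+12\delta\left[(1-\alpha_x)+\alpha_x(1-\beta_y)\right].$$
Sum over $j$, then add $c_y$ and a nonnegative constant. □

For $K\ge1$, choose $k$ with $2^k-1\ge K^2/4$. Let $\mathcal X=\mathbb F_2^k$, $\mathcal Y=\mathcal X\setminus\{0\}$ and $\chi_y(x)=(-1)^{x\cdot y}$.

**Lemma 2.** *Let $f:\{\pm1\}^N\to[0,1]$. Suppose the matrix $f(\chi_{y_1}(x_1),\dots,\chi_{y_N}(x_N))$, indexed by $\mathcal X^N\times\mathcal Y^N$, has a psd factorization of order $q$. Then for every $d\ge0$ there is a sum $g$ of squares of polynomials of degree at most $d$ such that*
$$\max_z|f(z)-g(z)|\le2\cdot4^Nq^2K^{-d/2}.$$

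*Proof.* All matrix norms in this proof are Frobenius norms unless stated otherwise.

*Step 1: one coordinate.* Let $A$ be a function on $\mathcal X$ with positive semidefinite values of any order. Put $\bar A=\mathbb EA$ and $\hat A_y=\mathbb E[\chi_yA]$. Fix $y\in\mathcal Y$. For $z=\pm1$,
$$\mathbb E[A\mid\chi_y=z]=\bar A+z\hat A_y\succeq0.$$
Write the positive semidefinite square root of this matrix as $P_0+zP_1$. Then
$$\bar A=P_0^2+P_1^2,\qquad\hat A_y=P_0P_1+P_1P_0.$$
If $v$ is a unit eigenvector of $P_1$ with eigenvalue $a$, then $v^\top P_0v\ge|a|$, since $P_0\pm P_1\succeq0$. Hence $|v^\top\hat A_yv|\ge2a^2$. Summing squares over an eigenbasis gives $\|P_1^2\|\le\|\hat A_y\|/2$.

Let $G=[\,P_0\ \ \sqrt KP_1\,]$ and $\Gamma_y=G^\top G\succeq0$. With $U(z)=[\,I\ \ zK^{-1/2}I\,]^\top$, we have
$$\mathbb E[A\mid\chi_y=z]=U(z)^\top\Gamma_yU(z).\tag{2}$$
Moreover,
$$\|\Gamma_y\|=\|GG^\top\|=\|\bar A+(K-1)P_1^2\|\le\|\bar A\|+\tfrac K2\|\hat A_y\|.$$
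Parseval's identity and $|\mathcal Y|\ge K^2/4$ now give
$$\mathbb E_y\|\Gamma_y\|^2\le2\|\bar A\|^2+2\sum_{y\in\mathcal Y}\|\hat A_y\|^2=2\,\mathbb E\|A\|^2.\tag{3}$$

*Step 2: all coordinates.* By (F1), take factors $A_x,B_y$ of operator norm at most $\sqrt q$, so that $\|A_x\|\le q$. Apply Step 1 to $A_x$ in the coordinate $x_1$, with the other coordinates fixed. The result is a positive semidefinite matrix depending on $(y_1,x_2,\dots,x_N)$. Apply Step 1 to it in $x_2$, and continue. We obtain matrices $\Gamma_y\succeq0$ of order $2^Nq$, indexed by $y\in\mathcal Y^N$. By (3), $\mathbb E_y\|\Gamma_y\|^2\le2^Nq^2$. Fix a $y$ with $\|\Gamma_y\|^2\le2^Nq^2$. Then $\operatorname{tr}\Gamma_y\le2^Nq^{3/2}$.

Iterating (2) shows that
$$\mathbb E[A_x\mid\chi_{y_i}(x_i)=z_i\text{ for all }i]=U_N(z)^\top\Gamma_yU_N(z),$$
where $U_N(z)$ stacks the blocks $K^{-|S|/2}z^SI_q$ for $S\subseteq\{1,\dots,N\}$. The trace of the left side against $B_y$ is $f(z)$. Let $Q_S$ be the $S$-th block column of $\Gamma_y^{1/2}$, multiplied on the right by $B_y^{1/2}$. Then
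$$f(z)=\Big\|\sum_SK^{-|S|/2}z^SQ_S\Big\|^2,\qquad\sum_S\|Q_S\|^2\le\sqrt q\operatorname{tr}\Gamma_y\le2^Nq^2.$$
In particular, $\sum_S\|Q_S\|\le2^Nq$. Let $g$ be the squared norm of the partial sum over $|S|\le d$. The full and partial sums have norm at most $2^Nq$, and they differ by at most $2^NqK^{-d/2}$ in norm. The bound follows. □

**Proof of Proposition 1.** Only *mixed* cells, in which $D$ takes both strict signs, contribute to $V-\widetilde V$. Each contributes at most the area of the negative part of $D$ in that cell.

(a) On an interval $H$ of the benchmark partition, $D$ is convex. Thus $\{D<0\}\cap H$ is an interval, and $H$ has at most two mixed cells. Suppose $\min_HD=D(s_0)=-a<0$. Convexity gives $a\le D(s)-2D((s+s_0)/2)$ for $s\in H$. Integrating yields $a|H|\le5\int_H|D|$. The loss on $H$ is therefore at most $2a|H|/L\le(10/L)\int_H|D|$. Sum over $H$ and use $\int_0^1|D|=2V+W$.

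(b) Regard $D$ as a function on $\mathbb R$. Its right derivative $D'$ is a difference of distribution functions, so it has total variation at most 2. List the mixed cells $I_1,I_2,\dots$ from left to right. Choose a zero $s_k$ of $D$ in the interior of $I_k$, and set $s_0=-1$, which is also a zero.

On $H_k=[s_{k-1},\max I_k]$, the function $D'$ takes a nonnegative value and a nonpositive value. Hence $\sup_{I_k}|D'|$ is at most its variation on $H_k$. The even-indexed $H_k$ are disjoint, and so are the odd-indexed ones. Thus $\sum_k\sup_{I_k}|D'|\le4$. Finally, $\int_{I_k}|D|\le\sup_{I_k}|D'|/(2J^2)$. □

**Proofs of Proposition 2 and Theorem 1.** For a cell $I=[a,b]$,
$$\int_I(s-x)^+ds=\min\{\alpha^2/2+(b-a)\beta:\ \alpha+\beta\ge b-x,\ \beta\ge0\}.$$
So an upper bound on this integral at $x=X_t(\lambda)$ can be modeled at size $O(1)$ per cell and scenario. Consider a constraint
$$\sum_Iw_I\int_ID\le0\quad\text{for all }p\in\mathcal P,\tag{4}$$
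with $w_I\ge0$. Since $p\ge0$, we may substitute the upper bounds, and the same bounds serve all such constraints. LP duality then expresses (4) with $\ell+1$ inequalities. The robust mean condition is handled in the same way. We include it, and $\lambda\in\Lambda$, in every model.

For Theorem 1(a), use the cells of Proposition 1(a). Split the benchmark intervals into at most $g=\min\{m+1,\max\{1,\lfloor r/2\rfloor\}\}$ groups, each with at most $1+4(m+1)/r$ intervals. For every group and every union $S$ of its cells, require $(\tau'-1)\int_SD\le W$ for all $p$. These constraints have the form (4), which gives the stated size. They hold on $\mathcal F_{\tau'}$.

Conversely, they imply $W\ge0$ and $(\tau'-1)\widetilde V\le gW$. Proposition 1(a) then gives
$$\Big(1-\frac{20}L\Big)(\tau-1)V\le\Big(\frac gr+\frac{10(\tau-1)}L\Big)W\le\Big(1-\frac{20}L\Big)W.$$
The last step uses $g/r\le\max\{1/2,1/r\}$ and the definition of $L$. Since $L>20$, we obtain $(\tau-1)V\le W$.

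For Theorem 1(b), require $(\tau-1)\int_SD\le W$ for all $p$ and all $2^J$ unions $S$ of uniform cells. This says that $(\tau-1)\widetilde V\le W$ for all $p$. Apply Proposition 1(b).

For Proposition 2, the set $\mathcal F_1$ needs one constraint (4) with the single cell $[0,1]$. For $\mathcal F_\infty$, piecewise convexity reduces $D\le0$ to its values at $0$, $1$ and the benchmark outcomes, and LP duality applies to each. If $\mathcal P$ is a point, model $(\tau'-1)\widetilde V\le W$ directly, with one extra variable per cell, and repeat the calculation above with $g=1$. □

**Proof of Proposition 3.** Choose sign vectors $c(\alpha)\in\{\pm1\}^{L_0}$ for $\alpha\in\Sigma^3$, with $\langle c(\alpha),c(\alpha')\rangle\le\theta L_0$ whenever $\alpha\ne\alpha'$. By Hoeffding's inequality, they exist once $|\Sigma|^6e^{-\theta^2L_0/2}<1$, so $L_0$ is a constant. Put
$$M=|E|L_0,\qquad h=\frac1{8M},\qquad\zeta=\frac{3(\tau-1)h^2}{32},\qquad\varepsilon_E=\frac\zeta2.$$

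*The market.* Let $\mu=(\mu_e)_{e\in E}$ range over families of distributions on $\Sigma^3$ in which each variable has the same marginal in all triples that contain it. Give each pair $(e,j)$, $1\le j\le L_0$, its own offset $o_{e,j}\in\{0,4h,\dots,4h(M-1)\}$. There is one asset for each pair $(e,Q)$ with $Q\subseteq\Sigma^3$, and there are two kinds of scenario.

- For each $(e,\alpha,j)$ there are four *test scenarios*, each of probability $\mu_e(\alpha)/(8M)$. If $c_j(\alpha)=1$, every asset returns $o_{e,j}+h(0,2,2,2)$ in them, and the benchmark returns $o_{e,j}+h(1,1,1,3)$. If $c_j(\alpha)=-1$, these vectors are exchanged.
- For each $(e,\alpha)$ there is one *bonus scenario*, of probability $\mu_e(\alpha)/(2|E|)$. The benchmark returns $1/2$. The assets $(e,Q)$ with $\alpha\notin Q$ return $1/2+\zeta+\zeta|E|/\eta$. All other assets return $1/2+\zeta$.

All returns lie in $[0,1]$ when $|E|$ is large. The resulting probability vectors are described by linear equations and nonnegativity. The portfolio $\lambda^R$ puts weight $1/|E|$ on each asset $(e,R_e)$.

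*The two areas.* Define
$$\bar c_{e,j}=\sum_\alpha\mu_e(\alpha)c_j(\alpha),\qquad C_e=\frac1{L_0}\sum_j|\bar c_{e,j}|,\qquad C=\frac1{|E|}\sum_eC_e.$$
The test scenarios of $(e,j)$ contribute $\bar c_{e,j}\,h\,\psi((s-o_{e,j})/h)/(8M)$ to $D(s)$. These functions have integral zero and disjoint supports in $[0,1/2)$. The bonus scenarios contribute a nonpositive function that vanishes on $[0,1/2]$. Hence, for every portfolio, $D(1)\le0$ and
$$(\tau-1)V=\zeta C.\tag{5}$$
Let $Z_{e,\alpha}(\lambda)\in[0,1/2]$ be the portfolio's excess over $1/2$ in a bonus scenario. Let $\bar Z$ be its average under the weights $\mu_e(\alpha)/|E|$. Then $W$ is one quarter of the average of $Z-Z^2$, so
$$\bar Z/8\le W\le\bar Z/4.\tag{6}$$
For $\lambda^R$ we have $\bar Z=\zeta(1+U/\eta)$, where $U=|E|^{-1}\sum_e\mu_e(\Sigma^3\setminus R_e)$.

*Part (a).* Fix $\mu$, and let $\alpha_e$ be a most likely point of $\mu_e$. By Cauchy–Schwarz,
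$$C_e^2\le\frac1{L_0}\sum_{\alpha,\alpha'}\mu_e(\alpha)\mu_e(\alpha')\langle c(\alpha),c(\alpha')\rangle\le\mu_e(\alpha_e)+\theta.$$
Call $e$ heavy if $\mu_e(\alpha_e)\ge\theta$. The other triples have $C_e\le\sqrt{2\theta}$. Heavy triples with $\alpha_e\notin R_e$ form a fraction at most $U/\theta$ of $E$.

To count the remaining heavy triples, draw the variables independently from their marginals. A heavy triple receives the value $\alpha_e$ with probability at least $\theta^3$. No assignment satisfies more than a fraction $\sigma$ of the constraints. So heavy triples with $\alpha_e\in R_e$ form a fraction at most $\sigma/\theta^3$. Since $C_e\le1$,
$$C\le\sqrt{2\theta}+\frac\sigma{\theta^3}+\frac U\theta=\frac1{8r}\Big(1+\frac U\eta\Big).$$
By (5) and (6), $(\tau'-1)V=r\zeta C\le\bar Z/8\le W$.

*Part (b).* Given $y$, let each $\mu_e$ be the point mass at $y_e$. Then $C=1$ and $U=u_R(y)$. For $\lambda\in\mathcal F_\tau(\zeta/2)$, equations (5) and (6) give $\zeta\le\bar Z/4+\zeta/2$, that is, $\bar Z\ge2\zeta$. The function $H_y(\lambda)=\eta(\bar Z(\lambda)/\zeta-2)$ has both required properties. □

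**Proof of Theorem 2.** Choose an integer $\nu$ with $2^{1-\nu}\le\sigma$. Draw a list $E$ of $3\nu2^\nu N$ random triples, and independent uniform right-hand sides $b_e\in\{\pm1\}^\nu$. For $e=(i,j,k)$, impose $z_iz_jz_k=b_e$, where $z_i\in\{\pm1\}^\nu$ and products are coordinatewise. Let $u(z)$ be the fraction of violated vector equations.

A fixed $z$ satisfies $3\nu N$ equations in expectation. By the Chernoff bound, it satisfies at least twice as many with probability at most $e^{-\nu N}$. A union bound over the $2^{\nu N}$ assignments gives $u\ge1-\sigma$ everywhere, with probability $1-o(1)$.

Each of the $\nu$ coordinates is a random system as in (F3). For large $N$, we can therefore fix an instance with $u\ge1-\sigma$ for which (F3) holds in every coordinate. Let $\widetilde{\mathbb E}$ be the tensor product of the $\nu$ functionals. It has three properties.

- It is nonnegative on squares of polynomials of degree at most $\gamma N$, because a Kronecker product of positive semidefinite moment matrices is positive semidefinite.
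- It gives the indicator of each vector equation the value one, so $\widetilde{\mathbb E}u=0$.
- It satisfies $|\widetilde{\mathbb E}\phi|\le2^{\nu N}\max|\phi|$ for every $\phi$, by Fourier expansion.

Set $K=2^{10\nu/\gamma}$, take $\mathcal X,\mathcal Y$ as in Lemma 2, and let $\Sigma=\mathcal Y^\nu$. This alphabet does not depend on $N$. Build the market of Proposition 3 for $E$ and $\Sigma$.

For $x\in\mathcal X^{\nu N}$ and $y\in\Sigma^N=\mathcal Y^{\nu N}$, let $z(x,y)$ be obtained by applying $\chi$ in each of the $\nu N$ coordinates. For fixed $x$, the equations on $z(x,y)$ form a system $R(x)$ in the variables $y$, and
$$u_{R(x)}(y)=u(z(x,y))\ge1-\sigma.$$

Suppose $\mathcal F_{\tau'}\subseteq\mathcal C\subseteq\mathcal F_\tau(\varepsilon_E)$ and $\mathcal C$ has size $q$. Put $f=u-\eta$, which takes values in $[0,1]$. Proposition 3 and Lemma 1(a) give a psd factorization of $f(z(x,y))$ of order $q+1$. Apply Lemma 2 with $\nu N$ coordinates and $d=\gamma N$. Since $\widetilde{\mathbb E}g\ge0$ and $\widetilde{\mathbb E}f=-\eta$,
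$$\eta\le\widetilde{\mathbb E}(g-f)\le2\cdot8^{\nu N}(q+1)^2K^{-\gamma N/2}=2(q+1)^24^{-\nu N}.$$
Thus $q+1\ge\sqrt{\eta/2}\,2^{\nu N}$.

The numbers of assets and scenarios are constant multiples of $N$. Given $T$, take the largest $N$ for which both are at most $T$. Then $N=\Theta(T)$ and $\varepsilon_E=\Omega(T^{-2})$, and the theorem holds for small enough $c$. □

**Proof of Corollary 1.** The first statement combines Theorems 1(a) and 2. For the second, apply Theorem 2 with $\tau'=\tau$ and $T=\lfloor\sqrt{c/\varepsilon}\rfloor$. □

**Proof of Theorem 3.** Take a system $R$ from (F4). Add an unconstrained third variable to each constraint, and repeat the list if it is too short. The market of Proposition 3 has rational data and can be built in polynomial time. If $R$ has a satisfying assignment $y$, then $H_y(\lambda^R)=-\eta<0$, so $\lambda^R\notin\mathcal F_\tau$. In the other case, $\lambda^R\in\mathcal F_{\tau'}$. Finally, replace all assets by the single asset with returns $X_t(\lambda^R)$. □

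**Proof of Theorem 4.** *The market.* Put $N=m/2$, $h=1/(4N)$ and $\beta=1/(16\sqrt{\tau'})$. Let $c_v=(4v-2)h$ for $1\le v\le N$. Index the regimes by $u\in\{\pm1,\dots,\pm N\}$, with weights $\pi_u$. In scenario $(u,v,\pm)$, the benchmark returns $c_v\pm h$ and a portfolio returns $c_v\pm(h+z_{v,u})$, where $z$ is linear in $\lambda$.

There is one asset for each $(v,u,a)$ with $1\le v,u\le N$ and $a=\pm1$. Its entries $z$ all equal $-\delta$, except that
$$z_{v,\pm u}=-\delta\pm a\,\delta\beta N^{5/2}/\rho.$$
Here $\delta>0$ is sufficiently small, and in particular $|z|\le h$. Every portfolio has $D(1)=0$ and
$$D(s)=\frac1{2N}\sum_{u,v}\pi_u\left[(h+z_{v,u}-|s-c_v|)^+-(h-|s-c_v|)^+\right].$$
The bracket is at least $z_{v,u}\mathbf 1\{|s-c_v|<h\}$, and the difference has integral $z_{v,u}^2$. Write $\bar z_v=\sum_u\pi_uz_{v,u}$. By (1),
$$(\tau-1)V-W\ge\frac hN\sum_vw_v\bar z_v\qquad\text{for all }w\in[1,\tau]^N,\tag{7}$$
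$$(\tau'-1)V-W\le\frac hN\sum_v\left[(\tau'-1)\bar z_v^++\bar z_v\right]+\frac{\tau'}2\max z_{v,u}^2.\tag{8}$$
Put $\xi_u=N(\pi_u-\pi_{-u})/\rho$ for $1\le u\le N$. Then $\xi\in[-1,1]^N$, and every sign vector is attained.

*Feasible portfolios.* Let $\mathcal A$ be the set of $N\times N$ sign matrices of operator norm at most $8\sqrt N$. It contains at least half of all sign matrices. Indeed, two $1/4$-nets of the sphere and Hoeffding's inequality bound the excluded fraction by $81^Ne^{-8N}$.

For $A\in\mathcal A$, let $\lambda^A$ put weight $N^{-2}$ on each asset $(v,u,A_{vu})$. Then $\bar z_v=\delta(g_v-1)$, where $g=\beta A\xi/\sqrt N$ and $\|g\|_2^2\le N/(4\tau')$. Hence
$$\sum_v(g_v-1)^+\le\tfrac14\|g\|_2^2\le\frac N{16\tau'},\qquad\sum_v|g_v|\le\frac N2.$$
The right side of (8) is at most $-7h\delta/16+O(\delta^2)$, uniformly in $A$ and $\pi$. So for small $\delta$, every $\lambda^A$ belongs to $\mathcal F_{\tau'}$.

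*Valid inequalities.* For sign vectors $\omega,\xi$, apply (7) with $w_v=(\tau+1)(1+\kappa\omega_v)/2$. The affine function $-(\delta N)^{-1}\sum_v(1+\kappa\omega_v)\bar z_v$ is nonnegative on $\mathcal F_\tau$. Its value at $\lambda^A$ is
$$S(A;\omega,\xi)=\frac1N\sum_v(1+\kappa\omega_v)(1-g_v)\in[0,3].$$
For uniform $\omega,\xi$ and each $A\in\mathcal A$, expansion gives
$$\mathbb ES=1,\qquad\mathbb E\left[(S+1)\,\omega^\top A\xi\right]=-\kappa\beta\sqrt N.\tag{9}$$

*The rank estimate.* By Lemma 1(b), $S+1=\sum_{j=1}^Ra_j(A)b_j(\omega,\xi)$, with nonzero nonnegative terms and $R=O(q\log(2q))$. Extend $a_j$ by zero outside $\mathcal A$, and let $A$ be uniform over all sign matrices. Put $t_j=\mathbb E[a_jb_j]$, so that $\sum_jt_j\le2$. Let $\mathbb E_j$ denote expectation under the product density $a_jb_j/t_j\le4/t_j$. Both of its marginals have relative entropy at most $k_j=\ln(4/t_j)\ge\ln2$.

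For $\|B\|_F=1$, the inequality $\cosh t\le e^{t^2/2}$ lets us replace signs by standard Gaussians. This gives
$$\mathbb Ee^{t\langle A,B\rangle}\le e^{t^2/2},\qquad\mathbb Ee^{\omega^\top B\xi/2}\le\det(I-B^\top B/4)^{-1/2}\le\sqrt{4/3}.$$
The entropy inequality $\mathbb E_j\phi\le k_j+\ln\mathbb Ee^\phi$ then yields
$$\|\mathbb E_jA\|_F\le\sqrt{2k_j},\qquad\|\mathbb E_j\omega\xi^\top\|_F\le2k_j+\ln(4/3)\le3k_j.$$
By independence, $|\mathbb E_j\,\omega^\top A\xi|\le5k_j^{3/2}$. Averaging (9) over $A$, we obtain
$$\tfrac12\kappa\beta\sqrt N\le5\sum_jt_j\ln^{3/2}(4/t_j)\le10\ln^{3/2}(4R^2)+15.$$
In the last step, the terms with $t_j<R^{-2}$ are bounded using $t\ln^{3/2}(4/t)\le3\sqrt t$. Since $\ln(2R)=O(\ln(2q))$, the theorem follows. □

**Proof of Theorem 5.** We reduce from the NP-complete Partition problem (Karp 1972), which asks whether positive integers $a_1,\dots,a_N$ can be split into two sets of equal sum. Put
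$$A=\sum_ia_i,\qquad B=(\tau-1)(A/2-1/4),\qquad T=2N+1,$$
and take the least integer $K>\max\{16(A+B),A/B\}$. Let $\delta=K^{-2N-2}/\tau$. Set $\delta_i=\delta$ for $i\le N$ and $\delta_{N+1}=\delta B/A$. For $i\le N+1$, define
$$s_i^\pm=1-K^{-i}\pm\delta_iK^i/2,\qquad f_i(s)=\frac{(s-s_i^-)^+-(s-s_i^+)^+}{\delta_i}.$$
Both points $s_i^\pm$ lie in $[1-2K^{-i},1]$. The function $f_i$ is a probability density on $[0,1]$, with $f_i\le f_i(1)=K^i$. It has mass at most $2/K$ outside $I_i=[1-2K^{-i},1-2K^{-i-1})$, and these intervals are disjoint.

For each $i\le N$, create two scenarios.

- In the first, the asset returns $s_i^-$ and the benchmark returns $s_i^+$. Its probability is $(1+\xi_i/A)/T$, with $|\xi_i|\le a_i$.
- In the second, these returns are exchanged and the probability is $1/T$.

In the last scenario, which has probability $1/T$, the asset returns $s_{N+1}^+$ and the benchmark returns $s_{N+1}^-$. All data have polynomial bit length.

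The probabilities sum to one exactly when $\sum_i\xi_i=0$, and
$$D=\frac\delta{TA}\Big(\sum_{i\le N}\xi_if_i-Bf_{N+1}\Big).$$
Thus $W=\delta B/(TA)$. Also $D(1)\le0$, because $AK^N\le BK^{N+1}$. Restricting each $f_i$ to $I_i$ shows that
$$\Big|\frac{TA}\delta V-\frac12\sum_i|\xi_i|\Big|\le\frac{4(A+B)}K<\frac14.$$
Robust $\tau$-ASSD holds exactly when $TAV/\delta\le A/2-1/4$ for all admissible $\xi$.

If a partition exists, some admissible $\xi$ has $\sum_i|\xi_i|=A$, and dominance fails. Otherwise, note that the convex function $\sum_i|\xi_i|$ is maximized at a vertex of the admissible polytope. A vertex has at most one coordinate strictly between its bounds, so it is integral. Hence $\sum_i|\xi_i|\le A-1$ throughout, and dominance holds. □
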